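\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LB}{\mathrm{LB}}

\title{A Simpler Scheduling Algorithm for the Metric Traveling Tournament Problem with Maximum Trip Length Two and $4k$ Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Traveling Tournament Problem with maximum trip length two (TTP-2) asks for a double round-robin schedule of least total travel in which no team plays three home matches or three away matches in a row. We consider metric distances and a number $n$ of teams divisible by four. For this case Chatterjee and Roy gave the approximation factor $1+\frac{\lceil\log_2(n/4)\rceil+4}{2(n-2)}$. We give a short, self-contained proof of their theorem. Their proof and the later ones of Zhao and Xiao assemble a schedule from three or four kinds of blocks, each with its own analysis. For $n\ge 8$ we obtain all venues from one sign rule, and bound the excess travel by counting sign changes. This gives the factor $1+\frac3n$ for $n\ge8$, which was already known from the work of Zhao and Xiao. Our contribution is the simpler proof.
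\end{abstract}

\section{Introduction}

In a double round-robin tournament, each of $n$ teams visits every other team once. A team saves travel by visiting several opponents before it returns home, but long absences and long home stands are undesirable. When both are limited to two matches, the best route for a single team is given by a minimum weight perfect matching. The difficulty is to let all teams follow nearly their best routes at the same time. This paper gives a simple way of doing so when $n$ is divisible by four.

\subsection{Problem Definition}

\textbf{TTP-2}: The input is a set $V$ of $n$ teams, $n$ even, with distances $d(u,v)\ge0$ between their homes. The distances are \emph{metric}, that is, they are symmetric and satisfy the triangle inequality. A schedule has $2(n-1)$ match days, and each team plays once a day. It is \emph{feasible} if the following hold.
\begin{description}\setlength\itemsep{-0.2em}
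\item[Constraint 1:] Every team hosts every other team exactly once.
\item[Constraint 2:] No two teams meet on two consecutive days.
\item[Constraint 3:] Every team starts and ends at home, and goes directly from each venue to the next.
\item[Constraint 4:] No team has three consecutive home matches or three consecutive away matches.
\end{description}
The aim is a feasible schedule of least total travel. Constraint 3 only specifies how travel is measured.

\subsection{Previous Work}

The Traveling Tournament Problem was formulated by Easton, Nemhauser and Trick \cite{ENT}; see \cite{survey} for a recent survey. The case of trip length two and its standard lower bound go back to Campbell and Chen \cite{CC}. All the factors below are for metric distances and $n$ divisible by four.

Thielen and Westphal \cite{TW} obtained the factor $1+\frac{16}{n}$ for $n\ge12$, and Xiao and Kou \cite{XK} lowered it to $1+\frac2n+\frac2{n-2}$. Chatterjee and Roy \cite{CR} gave the factor $1+\frac{\lceil\log_2(n/4)\rceil+4}{2(n-2)}$. They group the teams into pairs, and let pairs meet in \emph{super-matches} of three types, distributed over logarithmically many rounds.

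The closest work, and the simplest earlier proofs known to us, are those of Zhao and Xiao, who arrange the super-matches by the circle method. For $n\ge8$ they obtain $1+\frac3n-\frac6{n(n-2)}$ with three types of super-match and a second minimum matching \cite{ZX1}, and $1+\frac3n-\frac{10}{n(n-2)}$ with four types and a random labelling of the teams \cite{ZX2}. Either bound implies that of \cite{CR} for $n\ge 8$.

In all of \cite{CR,ZX1,ZX2}, the matches inside the pairs are placed in special six-day super-matches at the end of the season. Zhao and Xiao prove feasibility by checking how the different types join and by listing the home-away patterns of the last ten days. They then calculate the travel for each type separately.

\subsection{Our Result}

We prove the theorem of \cite{CR} in the following form.

\begin{theorem}\label{thm:main}
For metric TTP-2 with $n$ divisible by four, a deterministic polynomial-time algorithm finds a feasible schedule whose total travel is at most $1+\frac{\lceil\log_2(n/4)\rceil+4}{2(n-2)}$ times the lower bound $\LB$ of Section~\ref{sec:lb}. For $n\ge8$ the travel is at most $(1+\frac3n)\LB$.
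\end{theorem}

The idea is to play the matches inside the pairs on the first and the last day of the season, and to make \emph{every} team switch between home and away at \emph{every} boundary between blocks of days. For $n\ge8$ the whole schedule is then given by the single formula \eqref{eq:schedule}. There is no six-day super-match and no case analysis of how blocks join. The travel calculations for the different types reduce to one observation: a team leaves its best route only when its sign changes from $-1$ to $+1$. By parity, this happens at most once for all but two of the teams.

The other ingredients are borrowed, and we include their short proofs. The lower bound is from \cite{CC}, and scheduling matched pairs against each other follows \cite{TW,XK}. The circle method with its home-away pattern is classical \cite{dW}. We apply it to pairs as in \cite{ZX1}, and average over labellings as in \cite{ZX2}. The four-day patterns that our formula produces also occur in \cite{CR,ZX1,ZX2}, where they are treated as separate types. Forcing a switch of venue between prescribed consecutive days is used in \cite{DVG} to obtain feasible incomplete tournaments. The only result we use without proof is that a minimum weight perfect matching can be found in polynomial time \cite{Ed}.

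\section{Preliminaries}

\subsection{Definitions and Notations}

Let $G$ be the complete graph on $V$ with weights $d$, and let $G_m$ be a minimum weight perfect matching of $G$. The edges of $G_m$ are called \emph{pairs}, and the two teams of a pair are \emph{partners}. As in \cite{CR}, $W_t$ is the total weight of $G$, $W_m$ is the weight of $G_m$, and $W_v=\sum_{u\ne v}d(v,u)$.

\begin{definition}
A sign function $\sigma:V\to\{+1,-1\}$ \emph{orients} a perfect matching $F$ if the two ends of each edge of $F$ have opposite signs. In that case $(F,\sigma)$ denotes the match day on which the edges of $F$ are played, with the teams of sign $+1$ at home.
\end{definition}

\subsection{A Simple Lower Bound for TTP-2}\label{sec:lb}

Fix a team $v$ in a feasible schedule. Each of its trips visits two teams $x,y$ or one team $z$, so it travels
\[
W_v+\sum_{\text{trips }\{x,y\}}d(x,y)+\sum_{\text{trips }\{z\}}d(v,z).
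\]
The number of teams visited alone is odd. Match one of them with $v$ and the rest among themselves. Together with the edges $xy$ this is a perfect matching, and by the triangle inequality its weight is at most the two sums combined. So $v$ travels at least $W_v+W_m$, and the total travel is at least
\[
\LB=\sum_{v\in V}(W_v+W_m)=2W_t+nW_m .
\]

\section{Design of Schedule}\label{sec:design}

Let $n\ge8$ be divisible by four, so that $q=\frac n2-1$ is odd and at least $3$. A \emph{labelling} numbers the pairs as $M_0,M_1,\dots,M_q$ and gives each team $v$ a sign $\varepsilon(v)$, with opposite signs for partners. Fix any labelling for now.

\paragraph{Opponents.} The pairs play a round robin of $q$ \emph{levels} by the circle method. In level $s\in\{1,\dots,q\}$, the pair $M_s$ meets $M_0$, and $M_i$ meets $M_j$ for distinct $i,j\in\{1,\dots,q\}$ with $i+j\equiv2s\pmod q$. Since $q$ is odd, every pair has one opposing pair in each level, and any two pairs meet in exactly one level.

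The edges between opposing pairs in level $s$ form two perfect matchings of $G$. The \emph{crossed} one joins teams with opposite $\varepsilon$, and the other joins teams with equal $\varepsilon$. Name them $P_s$ and $Q_s$, the crossed one being $P_s$ for $s=1$ and $Q_s$ for $s>1$. The matchings $G_m,P_1,Q_1,\dots,P_q,Q_q$ partition the edges of $G$.

\paragraph{Signs.} For $0\le s\le q$ and $v\in M_i$, put
\[
\tau_s(v)=
\begin{cases}
(-1)^s & \text{if } i=0,\\
(-1)^{i+1} & \text{if } 1\le i\le s,\\
(-1)^{i} & \text{if } i>s.
\end{cases}
\]
Replace the first and the last of these functions by $\varepsilon$:
\[
\sigma_0=\sigma_q=\varepsilon,\qquad \sigma_s=\tau_s\quad(0<s<q).
\]

\paragraph{The schedule.} Its \emph{blocks} are an opening day, the $q$ levels of four days each, and a closing day:
\begin{equation}\label{eq:schedule}
(G_m,-\sigma_0)\ \Big|\
\underbrace{(P_s,\sigma_{s-1}),\ (Q_s,\sigma_s),\ (P_s,-\sigma_{s-1}),\ (Q_s,-\sigma_s)}_{\text{level } s,\ \text{ for } s=1,\dots,q \text{ in turn}}
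\ \Big|\ (G_m,\sigma_q).
\end{equation}
This makes $4q+2=2(n-1)$ days.

\begin{definition}
A team $v$ has a \emph{split} in level $s$ if $\sigma_{s-1}(v)=-1$ and $\sigma_s(v)=+1$. The \emph{charge} of this split is $d(v,x)+d(v,y)$, where $\{x,y\}$ is the pair that $v$ faces in level $s$. We write $X$ for the sum of all charges.
\end{definition}

\section{Our Algorithm}

It remains to choose the labelling. Algorithm~\ref{alg} does this by the method of conditional expectations, applied to a uniformly random labelling.

\begin{algorithm}[h]
\caption{Schedule for TTP-2 with $n\ge8$ divisible by four}\label{alg}
\begin{algorithmic}[1]
\STATE Compute a minimum weight perfect matching $G_m$.
\FOR{$i=0,\dots,q$}
\STATE Choose an unused pair as $M_i$, and the signs $\varepsilon$ on it, to minimize the expectation of $X$ given the choices so far.
\ENDFOR
\STATE Output the schedule \eqref{eq:schedule}.
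\end{algorithmic}
\end{algorithm}

\section{Example of Scheduling with Our Algorithm}

This example is not needed for the proofs. Let $n=8$, $M_1=\{1,2\}$, $M_2=\{3,4\}$, $M_3=\{5,6\}$ and $M_0=\{7,8\}$, with $\varepsilon=+1$ on the odd teams. Each row below lists the opponents of one team. The symbol @ marks an away match, and the away matches of a split are in bold.

\begin{center}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|c||c|cccc|cccc|cccc|c}
Team & $\sigma_0\sigma_1\sigma_2\sigma_3$ & Opening & \multicolumn{4}{c|}{Level 1} & \multicolumn{4}{c|}{Level 2} & \multicolumn{4}{c|}{Level 3} & Closing\\ \hline
1 & ${+}{+}{+}{+}$ & @2 & 8 & 7 & @8 & @7 & 5 & 6 & @5 & @6 & 3 & 4 & @3 & @4 & 2\\
2 & ${-}{+}{+}{-}$ & 1 & \textbf{@7} & 8 & 7 & \textbf{@8} & 6 & 5 & @6 & @5 & 4 & @3 & @4 & 3 & @1\\
3 & ${+}{+}{-}{+}$ & @4 & 6 & 5 & @6 & @5 & 7 & @8 & @7 & 8 & \textbf{@1} & 2 & 1 & \textbf{@2} & 4\\
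4 & ${-}{+}{-}{-}$ & 3 & \textbf{@5} & 6 & 5 & \textbf{@6} & 8 & @7 & @8 & 7 & @2 & @1 & 2 & 1 & @3\\
5 & ${+}{-}{-}{+}$ & @6 & 4 & @3 & @4 & 3 & @1 & @2 & 1 & 2 & \textbf{@7} & 8 & 7 & \textbf{@8} & 6\\
6 & ${-}{-}{-}{-}$ & 5 & @3 & @4 & 3 & 4 & @2 & @1 & 2 & 1 & @8 & @7 & 8 & 7 & @5\\
7 & ${+}{-}{+}{+}$ & @8 & 2 & @1 & @2 & 1 & \textbf{@3} & 4 & 3 & \textbf{@4} & 5 & 6 & @5 & @6 & 8\\
8 & ${-}{-}{+}{-}$ & 7 & @1 & @2 & 1 & 2 & \textbf{@4} & 3 & 4 & \textbf{@3} & 6 & @5 & @6 & 5 & @7
\end{tabular}
\end{center}

\section{Proof of Results}

In the next two theorems, $n\ge8$ is divisible by four and the labelling is arbitrary.

\begin{theorem}\label{thm:feasible}
Formula \eqref{eq:schedule} defines a feasible schedule, and each trip lies within one block.
\end{theorem}

\begin{proof}
We first check that pairs meeting in level $s$ have opposite signs under both $\tau_{s-1}$ and $\tau_s$. For $M_s$ and $M_0$ this is immediate from the definition. For any other opposing pairs $M_i,M_j$, the numbers $i-s$ and $j-s$ are nonzero, have absolute value less than $q$, and sum to $0$ or $\pm q$. If the sum is $0$, then $i$ and $j$ have the same parity and lie on opposite sides of $s$. If it is $\pm q$, they have different parity and lie on the same side of $s$. Either way the signs are opposite.

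Thus $\tau_{s-1}$ orients $P_s$ and $\tau_s$ orients $Q_s$. The function $\varepsilon$ is used only with $G_m$ and the crossed matchings $P_1$ and $Q_q$, and it orients all three. So every day of \eqref{eq:schedule} is well defined.

Each matching is played twice with opposite signs, which gives Constraint 1. Consecutive days use disjoint matchings, which gives Constraint 2. All signs reverse at every boundary between blocks, so no trip or home stand crosses a boundary. Within a level, days two apart have opposite signs. This gives Constraint 4.
\end{proof}

\begin{theorem}\label{thm:travel}
The total travel in \eqref{eq:schedule} is at most $\LB+X$, and there are at most $3q$ splits.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:feasible} we may add up the travel of a team $v$ block by block. On the opening and closing days together it travels $2d(v,v')$, where $v'$ is its partner. In a level where it faces $\{x,y\}$, its sequence of home and away matches is $hhaa$, $aahh$, $haah$ or $ahha$, and the last occurs exactly when $v$ has a split. Without a split the two away days are consecutive, so $v$ travels $d(v,x)+d(x,y)+d(y,v)$. With a split it travels $2d(v,x)+2d(v,y)$, which is larger by at most the charge. Since
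\[
2d(v,v')+\sum_{\{x,y\}\in G_m,\ v\notin\{x,y\}}\bigl(d(v,x)+d(x,y)+d(y,v)\bigr)=W_v+W_m,
\]
summing over $v$ proves the first claim.

The sequence $\sigma_0(v),\dots,\sigma_q(v)$ begins and ends with the same sign, so exactly half of its sign changes are splits. If $v\in M_i$ with $i\ne0$, the sign can change only in levels $1$, $i$ and $q$. Hence each of these $2q$ teams has at most one split. Each of the two teams of $M_0$ has at most $q/2$ splits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n\ge8$. By Theorem~\ref{thm:travel}, $X$ is a sum of at most $6q=3(n-2)$ distances. The list of these terms is fixed in terms of the labels: each is the distance between the teams with two prescribed labels, in different pairs. Under a uniformly random labelling, two such teams form a uniformly random one of the $n(n-2)/2$ edges outside $G_m$. Therefore
\[
\mathbb E[X]\le 3(n-2)\cdot\frac{W_t-W_m}{n(n-2)/2}\le\frac3n\,\LB .
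\]
In Algorithm~\ref{alg}, the conditional expectation of $X$ before a choice is the average of its values after the possible choices, so it never increases. It is computable in polynomial time, because each term contributes a plain average of at most $n^2$ distances. The output thus has $X\le\frac3n\LB$. By Theorems~\ref{thm:feasible} and~\ref{thm:travel}, it is feasible and its travel is at most $(1+\frac3n)\LB$.

This implies the factor of \cite{CR}, since $\frac{\lceil\log_2(n/4)\rceil+4}{2(n-2)}$ equals $\frac5{12}>\frac38$ for $n=8$ and is at least $\frac3{n-2}$ for $n\ge12$.

For $n=4$ the claimed factor is $2$. Every feasible schedule achieves it, because by the triangle inequality a team $v$ travels at most $2W_v$. So we may output any fixed feasible schedule, such as the following one from \cite{CR}. Each column is a day, and $u\to v$ means that $u$ visits $v$:
\[
\begin{array}{c|c|c|c|c|c}
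1\to3 & 1\to2 & 4\to1 & 2\to1 & 1\to4 & 3\to1\\
2\to4 & 4\to3 & 3\to2 & 3\to4 & 2\to3 & 4\to2
\end{array}
\qedhere
\]
\end{proof}

\section{Conclusion}

For metric TTP-2 with $n\ge8$ divisible by four, one formula and a count of sign changes give the factor $1+\frac3n$. Together with the trivial case $n=4$, this proves the theorem of Chatterjee and Roy for every multiple of four.

A slightly closer count also recovers the exact bound of \cite{ZX1}. One team of $M_1$ and one team of $M_q$ never change sign. As $q$ is odd, each team of $M_0$ has at most $(q-1)/2$ splits. So there are at most $3q-3$ splits, and the same proof gives the factor $1+\frac3n-\frac6{n(n-2)}$. We do not reach the better lower-order term of \cite{ZX2}.

\section{Scope of Future Work}

The single pair $M_0$ accounts for about a third of the splits, and it is natural to ask whether another round robin of the pairs avoids this cost as simply. When $n/2$ is odd, the pairs cannot all meet in the same level, and our construction does not apply. The factor $1+\frac5n$ is known in that case \cite{ZX2}, and a proof of it by a similar sign rule would be of interest.

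\begin{thebibliography}{99}

\bibitem{ENT} K.~Easton, G.~Nemhauser and M.~Trick. The traveling tournament problem: description and benchmarks. In \emph{CP 2001}, pages 580--584, 2001.

\bibitem{survey} D.~Van Bulck, F.~Yang, D.~Goossens and M.~Trick. The traveling tournament problem: an overview. arXiv:2609.03612, 2026.

\bibitem{CC} R.~T. Campbell and D.~S. Chen. A minimum distance basketball scheduling problem. In \emph{Management Science in Sports}, pages 15--26. North-Holland, 1976.

\bibitem{TW} C.~Thielen and S.~Westphal. Approximation algorithms for TTP(2). \emph{Mathematical Methods of Operations Research}, 76(1):1--20, 2012.

\bibitem{XK} M.~Xiao and S.~Kou. An improved approximation algorithm for the traveling tournament problem with maximum trip length two. In \emph{MFCS 2016}, LIPIcs 58, pages 89:1--89:14, 2016.

\bibitem{CR} D.~Chatterjee and B.~K. Roy. An improved scheduling algorithm for traveling tournament problem with maximum trip length two. arXiv:2109.09065, 2021.

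\bibitem{ZX1} J.~Zhao and M.~Xiao. A further improvement on approximating TTP-2. In \emph{COCOON 2021}. arXiv:2108.13060.

\bibitem{ZX2} J.~Zhao and M.~Xiao. Practical algorithms with guaranteed approximation ratio for traveling tournament problem with maximum tour length 2. \emph{Mathematics of Operations Research}, 2025. doi:10.1287/moor.2022.0356, arXiv:2212.12240.

\bibitem{dW} D.~de Werra. Scheduling in sports. In \emph{Studies on Graphs and Discrete Programming}, pages 381--395. North-Holland, 1981.

\bibitem{DVG} K.~Devriesere, D.~Van Bulck and D.~Goossens. The incomplete traveling tournament problem. arXiv:2603.19754, 2026.

\bibitem{Ed} J.~Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.

\end{thebibliography}

\end{document}
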